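# Identifiability of Nonlinear ICA with Generic Sources: Neural Networks and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

In nonlinear independent component analysis (ICA), one observes a nonlinear mixture of independent sources and wants the sources back. Without auxiliary variables, this has been shown to be possible for a few special model classes, each by an argument of its own. We give a general criterion. Suppose that the estimated mixing function obeys differential constraints whose only characteristic directions are the coordinate axes. Then, for every true mixing function and almost every smooth source distribution, matching the observed distribution recovers the sources up to order and component-wise transformations. The criterion is checked by linear algebra. It is met by additive, conformal and sufficiently sparse maps, and by all neural networks with the usual smooth activations, whatever their depth, width and weights. For differentially algebraic maps, a class containing these networks, we obtain an exact counterpart of Comon's theorem: identifiability holds if and only if at most one source density satisfies an algebraic differential equation on some interval. We also treat ReLU networks and dependent sources, and prove a polynomial sample bound for randomly perturbed source densities.

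## 1 Introduction

Nonlinear ICA models an observed vector as $x=f(s)$, where $s$ has independent components and $f$ is invertible and unknown. When $f$ is linear, the sources are identifiable exactly when at most one of them is Gaussian (Comon, 1994). When $f$ is arbitrary, infinitely many transformations of $x$ have independent components and still mix the sources (Hyvärinen and Pajunen, 1999). The basic question is which restrictions between these extremes restore identifiability.

One way around the question is to observe an auxiliary variable that changes the source distribution (Hyvärinen et al., 2019; Khemakhem et al., 2020). The mixing function can then be left unrestricted, but several sufficiently different distributions are needed.

With a single distribution, progress has come one function class at a time. There are results for post-nonlinear mixtures (Taleb and Jutten, 1999), local isometries (Horan et al., 2021), conformal maps (Buchholz et al., 2022), sparse Jacobians (Zheng et al., 2022; Zheng and Zhang, 2023), decoders with limited interactions (Lachapelle et al., 2023; Brady et al., 2025) and diverse Jacobians (Nguyen and Fu, 2025). Zheng et al. (2022) view sparsity as one instance of a principle of simplicity and ask which other instances suffice. The results closest to ours pair a wide function class with a special prior. Kivva et al. (2022) use piecewise affine maps with Gaussian mixtures, and Manring and Huang (2026) use analytic maps with a known density that has kinks. Neither covers a smooth network with smooth sources.

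In this paper, we give one sufficient condition that can be tested on any class defined by differential constraints (Thm. 1). It asks that the constraints forbid rapid oscillation in every direction other than the coordinate axes. The sources need only be generic, which an arbitrarily small analytic perturbation ensures (Prop. 1). The condition holds for all neural networks with the usual smooth activations, even if each latent coordinate first passes through arbitrary smooth functions of its own. For differentially algebraic maps we find a necessary and sufficient condition on the sources (Thm. 2), and we extend the positive result to ReLU networks (Prop. 3).

The same method gives identifiability under two forms of the "independent influences" that Zheng et al. (2022) proposed without proof (Cor. 1, Thm. 3). It also recovers latent Markov networks from one distribution (Thm. 4). Finally, we show that the phenomenon survives approximate fitting and finite data, with polynomial bounds (Thm. 5).

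## 2 Preliminaries

We study the generating process

$$p(s)=\prod_{i=1}^n p_i(s_i), \tag{1}$$

$$x=f(s), \tag{2}$$

where $n\ge2$, each $p_i$ is a smooth positive density on $\mathbb R$, and $f$ is a diffeomorphism from $\mathbb R^n$ onto a submanifold $\mathcal X\subseteq\mathbb R^m$. Smooth means $C^\infty$. The undercomplete case $m>n$ is included.

A *solution* is a pair $(g,q)$ of the same kind as $(f,p)$, with the same $\mathcal X$ and the same law of $x$. Its estimated sources are $t=h(s)$, where $h=g^{-1}\circ f$. The solution is *trivial* if $h$ permutes the coordinates and transforms each one invertibly.

**Notations.** Let $\phi_i=\log p_i$, $\phi=\log p$ and $\psi=\log q$, so that

$$\phi=\psi\circ h+\log|\det J_h|. \tag{3}$$

Let $T(s)=J_h(s)^{-1}$. Thus $T_{ia}=\partial s_i/\partial t_a$ and $J_g=J_fT$. The $i$th row of $T$ is $T_{i,:}$. The partial derivatives of a map include those of order zero.

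**Definition 1.** A family $(v_\nu)$ of smooth functions of $s$ is *unrelated to $f$* if no identity

$$\sum_{\mathfrak m}c_{\mathfrak m}(s)\,\mathfrak m(v(s))=0 \tag{4}$$

holds on a nonempty open set, unless all $c_{\mathfrak m}$ vanish on that set. Here $\mathfrak m$ runs over finitely many distinct monomials, and each $c_{\mathfrak m}$ is an integer polynomial in the partial derivatives of $f$. Source $i$ is *free* if $\phi_i',\phi_i'',\dots$ are unrelated to $f$.

So a free source satisfies no differential equation that can be built from the mixing function. The next notion describes maps given by finite formulas.

**Definition 2.** A smooth map is *differentially algebraic* (DA) if, at every point, the Taylor series of its partial derivatives generate a field of finite transcendence degree over $\mathbb Q$.

An *algebraic differential equation* is an equation $Q(z,u,u',\dots,u^{(r)})=0$ with $Q$ a nonzero real polynomial. Its smooth solutions are DA, and DA maps are closed under composition and inversion (Lemma 5). Hence any finite network built from affine maps, products, softmax, normalization, tanh, softplus, GELU, SiLU or sine is DA.

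**Definition 3.** A *constraint* on $g$ is a finite list of identities

$$\Phi_\mu\big(u_1(t_1),\dots,u_n(t_n),(\partial^\alpha g(t))_{|\alpha|\le r_\mu}\big)=0, \tag{5}$$

where each $\Phi_\mu$ is a scalar DA function and each $u_a$ is an arbitrary smooth vector-valued function of one variable. Its *symbol* is the matrix

$$\Sigma(t,\xi)_{\mu k}=\sum_{|\alpha|=r_\mu}\frac{\partial\Phi_\mu}{\partial(\partial^\alpha g_k)}\,\xi^\alpha .$$

A nonzero $\xi\in\mathbb R^n$ is *characteristic* at $t$ if $\Sigma(t,\xi)J_g(t)$ has rank less than $n$. The map $g$ is *separating* if, near each point of a dense set, it satisfies a constraint whose characteristic vectors all have a single nonzero entry.

## 3 Identifiability with Generic Sources

### 3.1 A Criterion for Constraints on the Mixing Function

Our main result follows, with its proof in Appx. A.1.

**Theorem 1.** *Consider the model in Eqs. (1) and (2) and a solution $(g,q)$. Assume:*

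*i. At most one source is not free.*

*ii. (Separation) The map $g$ is separating.*

*Then the solution is trivial. More generally, without i and ii, suppose that source $i$ is free and $g$ satisfies some constraint near $h(s)$. Then $T_{i,:}(s)$ either has a single nonzero entry or is characteristic at $h(s)$.*

Assumption i concerns only the true model, and Assumption ii only the estimate. The constraint need not be known in advance, and the prior $q$ is an arbitrary smooth positive product density.

For intuition, add a fine ripple to the density of source $i$. A solution can reproduce it with its prior if $s_i$ is one of its own coordinates. Otherwise $g$ must oscillate in the direction $T_{i,:}$, and a constraint permits such oscillation only in characteristic directions. The proof makes this exact for one fixed distribution. Freeness lets us differentiate Eq. (3) algebraically with respect to the source density, as if an auxiliary variable were changing it.

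Freeness holds for almost every density in the following sense (proof in Appx. A.2).

**Proposition 1.** *Fix any $f$, any smooth positive densities $p_i^0$, and any $\lambda>0$. Let*

$$p_i(z)\propto p_i^0(z)\exp\Big(\lambda\sum_{k\in\mathbb Z\setminus\{0\}}e^{-k^2}(a_{ik}\cos kz+b_{ik}\sin kz)\Big)$$

*with independent standard Gaussian coefficients. Then almost surely all sources are free.*

The exceptional null set does not depend on the solution or on the constraint. If the $p_i^0$ are Gaussian, the sources are analytic and arbitrarily close to Gaussian. Hoyer et al. (2008) use a related genericity argument for additive noise models, whose non-identifiable inputs solve a differential equation.

For classes defined by vanishing derivatives, separation is also necessary (proof in Appx. A.3).

**Proposition 2.** *Let $A$ be a finite set of multi-indices of order at least two, and consider the mixing functions with $\partial^\alpha g=0$ for all $\alpha\in A$. If this constraint has a characteristic vector with at least two nonzero entries, then for every source distribution the class contains a model and a nontrivial solution of it.*

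### 3.2 Neural Networks

A DA formula for $g$ is a constraint of order zero, and it has no characteristic vectors. This leads to the next result, proved in Appx. A.4.

**Theorem 2.** *Consider the model in Eqs. (1) and (2).*

*(a) Suppose that at most one source is not free. Then every solution of the form*

$$g(t)=N\big(u_1(t_1),\dots,u_n(t_n)\big), \tag{6}$$

*with $N$ DA and the $u_a$ arbitrary smooth vector-valued functions, is trivial. So is every solution for which $g^{-1}$ is the restriction of a DA map.*

*(b) Suppose that $f$ is DA. Then a source is free if and only if its density satisfies no algebraic differential equation on any interval. All solutions with $g$ DA are trivial if and only if at most one source is not free.*

Part (b) has the form of Comon's theorem, with linear maps replaced by DA maps and Gaussian densities by solutions of algebraic differential equations. The weights need not be generic, and the estimated network may be far larger than the true one.

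There are explicit examples. The Gamma function satisfies no algebraic differential equation (Hölder, 1887). Therefore sources with the analytic, log-concave density

$$p_i(z)\propto 1/\Gamma(2+z^2)$$

are identifiable under all DA mixing functions at once.

Eq. (6) is the compositional form of Wiedemer et al. (2023). It is nonparametric, and the $u_a$ may even include the true distribution functions of the sources. Arbitrary functions cannot also be allowed on the output of $N$, since the class would then contain the rotated-Gaussian solutions, which Gaussianize the sources, rotate them and transform them back.

**The piecewise smooth case.** Call a continuous map *piecewise DA* if, near each point, its values are selected from finitely many DA maps. This covers ReLU, leaky ReLU and max pooling. The following is proved in Appx. A.5.

**Proposition 3.** *Replace smoothness of $f$ and $g$ by the assumption that they are piecewise DA homeomorphisms onto the same set, locally Lipschitz in both directions. If no $p_i$ satisfies an algebraic differential equation on any interval, then the solution is trivial.*

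## 4 Other Forms of Simplicity

We now turn to structural constraints. The first result is a computation of symbols (Appx. A.6).

**Corollary 1.** *Suppose that at most one source is not free. A solution is trivial under any one of the following conditions:*

*i. (Sparse interactions) For each pair $a\ne b$, the rows $k$ of $J_g$ with $\partial_a\partial_bg_k\equiv0$ have rank $n$ everywhere.*

*ii. (Independent influences) Each $\partial g/\partial t_a$ depends only on $t_a$.*

*iii. (Conformality) $J_g^\top J_g$ is everywhere a multiple of the identity.*

The structural sparsity of Zheng et al. (2022) says that for any $a\neq b$ some observed variable has $a$ as a parent but not $b$. Equivalently, deleting the common children of any two sources leaves no zero column in the Jacobian. If the deletion leaves full column rank, Condition i holds. Neither their span assumption nor a comparison of support sizes is then needed.

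Condition ii describes additive models. Lachapelle et al. (2023) identify these without independence, under a nonlinearity condition that requires $m\ge2n$. Cor. 1 includes $m=n$. Condition iii shows that the class of Buchholz et al. (2022) falls under the same criterion.

Influences can also be called independent when they are orthogonal (Gresele et al., 2021). Buchholz et al. (2022) prove local identifiability for this class, and Simon et al. (2026) state a global result under an extra condition linking the two models. Zheng et al. (2022) suggest combining independent influences with a factorized Jacobian determinant. This combination has characteristic vectors off the axes, but few enough to be excluded by a second argument (Appx. A.7).

**Theorem 3.** *Consider the model in Eqs. (1) and (2) and a solution $(g,q)$. Assume:*

*i. At most one source is not free.*

*ii. Both $J_f$ and $J_g$ have orthogonal columns everywhere.*

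*iii. $\det(J_g^\top J_g)$ is a product of functions of single coordinates.*

*Then the solution is trivial.*

**Dependent sources.** Simplicity may also lie in the dependence among the sources. A smooth positive density is Markov with respect to an undirected graph if $\partial_i\partial_j\log p=0$ for all distinct nonadjacent $i,j$. Zhang et al. (2024) recover such a graph $G$ under unrestricted mixing from $2n+|G|+1$ distributions, where $|G|$ counts edges. For separating maps one distribution suffices (Appx. A.8).

**Theorem 4.** *Replace independence by the assumption that $p$ and $q$ are Markov with respect to graphs $G$ and $\hat G$. Assume:*

*i. The derivatives $\partial^\alpha\phi$, with $\alpha\neq0$ supported on a clique of $G$, are unrelated to $f$.*

*ii. The map $g$ is separating.*

*iii. $|\hat G|\le|G|$.*

*Then $\hat G$ is isomorphic to $G$. If no vertex of $G$ has its closed neighborhood contained in that of another, the solution is trivial.*

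Assumption i again holds almost surely after an arbitrarily small perturbation (Appx. A.2).

## 5 Stability and Finite Samples

Networks can approximate spurious solutions, so exact identifiability might say nothing about estimation. Manring and Huang (2026) raise this concern about their own result and that of Kivva et al. (2022). We address it by a smoothed analysis in the sense of Spielman and Teng (2004). For other finite-sample work, see Jiang (2026).

**Setup.** Let $m=n$. Fix a smooth function $\beta$ supported in $(-1,2)$ with $\beta(z)=z^2/2$ on $[0,1]$. Given smooth positive densities $p_i^0$, a size $\lambda\in(0,1]$ and an integer resolution $M$, draw independent uniform signs $\epsilon_{ik}$ and set

$$p_i(z)\propto p_i^0(z)\exp\Big(\lambda M^{-3}\sum_{k\in\mathbb Z}\epsilon_{ik}\,\beta(Mz-k)\Big). \tag{7}$$

Write $f_*p$ for the density of $f(s)$.

**Theorem 5.** *There are constants $C_1,C_2,C_3$, depending only on $\beta$, with the following property. Let $d,B\ge1$ and $0<\varepsilon<1/2$. Assume:*

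*i. $\mathcal G$ is a set of at most $2^d$ diffeomorphisms of $\mathbb R^n$. Their partial derivatives of orders one to four, and those of their inverses, are bounded by $B$.*

*ii. The supremum, second moment and Poincaré constant of each $p_i^0$ are at most $B$. The first three derivatives of $\log p_i^0$ are bounded by $B(1+|z|)$.*

*iii. $M\ge(2nB/\varepsilon)^{C_1}d$.*

*Then, with probability at least $1-2^{-d}$ over the signs, the following holds for all $f,g\in\mathcal G$ and all product densities $q$. If $\|f_*p-g_*q\|_1\le(\lambda/M)^{C_2}$, there is a permutation $\pi$ such that $t=g^{-1}(f(s))$ satisfies*

$$\mathbb E\operatorname{Var}(t_{\pi(i)}\mid s_i)\le\varepsilon\operatorname{Var}(t_{\pi(i)})\qquad\text{for all }i. \tag{8}$$

*Moreover, an estimator that does not know the source densities finds such a $g$ from $(M/\lambda)^{C_3}$ samples of $x$, with probability at least $1-2^{-d}$.*

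The proof is in Appx. A.9. One may take $\mathcal G$ to be all invertible networks that can be stored in $d$ bits and obey the derivative bounds. Gaussian and logistic densities satisfy Assumption ii. With the smallest allowed $M$, the sample size is polynomial in $n$, $d$, $B$, $1/\varepsilon$ and $1/\lambda$. Taking $\lambda=M^{-r}$ makes the perturbation small in $C^{r+2}$, so the sources may be much smoother than the networks.

## 6 Discussion and Conclusion

**Source assumptions.** Freeness says that the source distribution was not tuned to the mixing function. It is a real restriction. Gaussian densities, logistic densities and finite Gaussian mixtures are not free, and Thm. 2 shows that identifiability over all DA maps fails for them. Results for special priors, such as that of Kivva et al. (2022), therefore remain complementary. In Thm. 5, larger network families require random detail at finer scales.

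**Limitations.** We prove necessity of separation only for the classes in Prop. 2. General orthogonal Jacobians, post-nonlinear maps and square structurally sparse maps need not be separating, and for them Thm. 1 gives only its last statement. The exponents in Thm. 5 are not optimized, and its estimator searches exhaustively.

**Conclusion.** For generic sources, one rank condition on the constraints suffices for identifiability from a single distribution. It covers dense neural networks as well as several structural classes, and for network families of bounded size and smoothness polynomially many samples suffice. Finding classes that also admit efficient algorithms is a natural next step.

## A Proofs

### A.1 Proof of Theorem 1

The algebraic tools are classical. Ostrowski (1920) used differential transcendence to rule out representations by superposition. Linearization by Kähler differentials follows Johnson (1969) and Ax (1971). Lemma 2 is the standard argument with good filtrations (Hotta et al., 2008, Appx. D).

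Fix a point $s^0$. Let $\mathbb F$ be the fraction field of the formal power series ring $\mathbb R[[s-s^0]]$. A function that is smooth near $s^0$ will stand for its Taylor series. Let $\mathbb K\subseteq\mathbb F$ be the subfield generated by the partial derivatives of $f$. It is closed under each $\partial_l$.

**Lemma 1.** *A countable family that is unrelated to $f$ is algebraically independent over $\mathbb K$ for a dense set of points $s^0$.*

We call such points *regular* for the family.

*Proof.* There are countably many expressions of the form on the left of Eq. (4). The boundary of the zero set of each is closed and nowhere dense. By Baire's theorem, the points on none of these boundaries are dense. At such a point, clearing denominators in an algebraic relation over $\mathbb K$ gives an expression that vanishes at $s^0$, hence near $s^0$. One of its coefficients has a nonzero Taylor series, contrary to Defn. 1. ∎

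**Differentials.** Let $\Omega$ be the $\mathbb F$-vector space of Kähler differentials of $\mathbb F$ over $\mathbb K$. It is generated by symbols $\delta v$, $v\in\mathbb F$, subject to additivity, the product rule, and $\delta\mathbb K=0$. In characteristic zero (Eisenbud, 1995, Thm. 16.14),

$$v_1,\dots,v_r\text{ are algebraically independent over }\mathbb K\iff\delta v_1,\dots,\delta v_r\text{ are linearly independent}. \tag{9}$$

The formula $\partial_l(c\,\delta v)=(\partial_lc)\,\delta v+c\,\delta(\partial_lv)$ preserves the defining relations, because $\partial_l\mathbb K\subseteq\mathbb K$. The resulting maps commute. So $\Omega$ is a left module over the ring $\mathcal D$ of operators $P=\sum_\alpha c_\alpha\partial^\alpha$ with $c_\alpha\in\mathbb F$. Let $\mathcal D_r$ denote the operators of order at most $r$, with $\mathcal D_r=0$ for $r<0$.

Fix a nonzero $\zeta\in\mathbb R^n$. Call an operator of order $r$ *transversal* if $\sum_{|\alpha|=r}c_\alpha\zeta^\alpha\neq0$ in $\mathbb F$. Products of transversal operators are transversal.

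**Lemma 2.** *Let $\omega_1,\dots,\omega_k$ lie in a left $\mathcal D$-module and satisfy $\sum_bP_{ab}\omega_b=0$ for $a=1,\dots,k$, with $P_{ab}\in\mathcal D_{r_a}$. Let $S_{ab}\in\mathbb F[Z_1,\dots,Z_n]$ be the part of $P_{ab}$ of order $r_a$, with $\partial$ replaced by $Z$. If $\det S(\zeta)\neq0$, then every $\omega\in\sum_b\mathcal D\omega_b$ is annihilated by a transversal operator.*

*Proof.* Put $\mathcal M_r=\sum_b\mathcal D_r\omega_b$. The graded $\mathbb F[Z]$-module $\bigoplus_r\mathcal M_r/\mathcal M_{r-1}$ is generated by the classes of the $\omega_b$, and $S$ annihilates the vector of these classes. Multiplying by the adjugate of $S$ shows that $\det S$ annihilates the whole graded module. The polynomial $\det S$ is homogeneous of degree $\ell=\sum_ar_a$. An operator $P$ with this top-order part is transversal and satisfies $P\mathcal M_r\subseteq\mathcal M_{r+\ell-1}$ for all $r$.

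Let $\omega\in\mathcal M_{r_0}$ and $\mathcal N_r=\mathcal D\omega\cap\mathcal M_r$. By Hilbert's basis theorem, the graded submodule $\bigoplus_r\mathcal N_r/\mathcal N_{r-1}$ is generated by the classes of finitely many elements $Q_j\omega\in\mathcal N_{d_j}$, with $d_j\ge0$. Induction on $r$ gives

$$\mathcal N_r=\sum_j\mathcal D_{r-d_j}Q_j\omega\subseteq\mathcal D_{r+c}\,\omega,$$

where $c$ bounds the orders of the $Q_j$. Choose $e>r_0+c$. Since $P^e\omega\in\mathcal N_{r_0+e(\ell-1)}$, we have $P^e\omega=Q\omega$ for some $Q$ of order less than $e\ell$. The operator $P^e-Q$ is transversal and annihilates $\omega$. ∎

Let $\Omega_0$ be the set of elements of $\Omega$ annihilated by a transversal operator. Lemma 2, applied to diagonal systems, shows that it is a submodule. Let $\bar\delta$ be $\delta$ followed by the projection to $\bar\Omega=\Omega/\Omega_0$. Transversal operators act injectively on $\bar\Omega$, since they are closed under products. Hence a system as in Lemma 2 has only the zero solution in $\bar\Omega$.

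For a smooth map $y$ near $s^0$ and a smooth function $\theta$ near $y(s^0)$, measure the failure of the chain rule by

$$[\theta;y]=\bar\delta(\theta\circ y)-\sum_c(\partial_c\theta\circ y)\,\bar\delta y_c .$$

When $\partial_l$ is applied, the terms containing $\bar\delta\partial_ly_c$ cancel, and we obtain

$$\partial_l[\theta;y]=\sum_c(\partial_ly_c)\,[\partial_c\theta;y]. \tag{10}$$

**Lemma 3.** *If $\theta$ is DA, then $[\theta;y]=0$.*

*Proof.* Polynomial relations among Taylor series survive substitution. So the series $\partial^\alpha\theta\circ y$ generate a field of finite transcendence degree. By Eq. (9), the span of all $[\partial^\alpha\theta;y]$ is finite-dimensional, and by Eq. (10) it is closed under each $\partial_l$. Choose $l$ with $\zeta_l\neq0$. A linear dependence among the elements $\partial_l^r[\theta;y]$, $r\ge0$, gives a transversal operator that annihilates $[\theta;y]$. ∎

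The next lemma does not use independence of the sources.

**Lemma 4.** *Let $\xi=\zeta T(s^0)$. Suppose that $\xi_a\xi_b\neq0$ and $\partial_a\partial_b\psi=0$ for some $a\neq b$.*

*(a) If $g$ satisfies a constraint near $h(s^0)$ for which $\xi$ is not characteristic at $h(s^0)$, then $\bar\delta h=0$.*

*(b) If $\bar\delta h=0$, then $\bar\delta\phi=0$.*

*Proof.* Write $[\theta]=[\theta;h]$ and $X_c=\sum_lT_{lc}\partial_l$. Eq. (10) gives $X_c[\theta]=[\partial_c\theta]$. The operators $X_a$ and $X_b$ are transversal, because $\xi_a$ and $\xi_b$ are nonzero. Therefore

$$\partial_a\partial_b\theta=0\quad\Longrightarrow\quad[\theta]=0. \tag{11}$$

This applies to $\psi$ and to every function of a single coordinate of $t$.

(a) Let $Y(t)$ be the list of arguments of $\Phi_\mu$ in Eq. (5). Lemma 3 and the ordinary chain rule give

$$0=[\Phi_\mu\circ Y]=\sum_c(\partial_c\Phi_\mu)(Y\circ h)\,[Y_c].$$

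The terms coming from the $u_c$ vanish by Eq. (11), and $[\partial^\alpha g_k]=X^\alpha[g_k]$. Since $g_k\circ h=f_k\in\mathbb K$, we have $[g_k]=-\sum_c(\partial_cg_k\circ h)\,\bar\delta h_c$. Thus, for each $\mu$,

$$\sum_{k,c}\ \sum_{|\alpha|\le r_\mu}\frac{\partial\Phi_\mu}{\partial(\partial^\alpha g_k)}\;X^\alpha\big((\partial_cg_k\circ h)\,\bar\delta h_c\big)=0 .$$

This is a linear system for $\bar\delta h_1,\dots,\bar\delta h_n$. Its parts of order $r_\mu$, evaluated at $\zeta$, form a matrix of power series with constant term $\Sigma(t^0,\xi)J_g(t^0)$, where $t^0=h(s^0)$. This matrix has rank $n$. So some $n$ of the equations satisfy the hypothesis of Lemma 2, and $\bar\delta h=0$.

(b) Eq. (11) gives $\bar\delta(\psi\circ h)=[\psi]=0$. Also $\bar\delta\partial_lh_c=\partial_l\bar\delta h_c=0$, so $\bar\delta\log|\det J_h|=0$ by Lemma 3. Now apply $\bar\delta$ to Eq. (3). ∎

*Proof of Theorem 1.* **Step 1: the last statement.** Let source $i$ be free, let $s^0$ be regular for $\phi_i',\phi_i'',\dots$, and take $\zeta=e_i$. We claim that

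$$\bar\delta\phi\neq0. \tag{12}$$

Otherwise $\delta\phi_i'=\partial_i\delta\phi$ is annihilated by a transversal operator $\sum_\alpha c_\alpha\partial^\alpha$, say of order $r$. As $\phi_i'$ depends only on $s_i$, this reads $\sum_{j\le r}c_{je_i}\,\delta\phi_i^{(j+1)}=0$ with $c_{re_i}\neq0$. That contradicts Eq. (9).

On the domain of the constraint, the points where $T_{i,:}$ has at least two nonzero entries and is not characteristic form an open set. By Lemma 4 and Eq. (12), it contains no regular point. By Lemma 1 it is empty. This argument is local.

**Step 2: from rows to triviality.** Assume i and ii, with sources $2,\dots,n$ free. By Step 1, each row $T_{i,:}$ with $i\ge2$ has a single nonzero entry on a dense set, and hence everywhere. Its position is locally constant, so it is constant. Different rows have different positions because $T$ is invertible. After permuting $t$, we can write

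$$h^{-1}(t)=\big(k_1(t),k_2(t_2),\dots,k_n(t_n)\big).$$

Each $k_i$ with $i\ge2$ is strictly monotone, and $\partial_1k_1$ has constant sign. Since $h$ is bijective, $k_1$ is a diffeomorphism of $\mathbb R$ in $t_1$ for fixed $t_2,\dots,t_n$. The change of variables formula gives

$$\prod_iq_i(t_i)=p_1(k_1)\,|\partial_1k_1|\prod_{i\ge2}p_i(k_i)\,|k_i'| .$$

Integrating over $t_1$ shows that the two products over $i\ge2$ agree. So $q_1(t_1)=p_1(k_1)|\partial_1k_1|$. There is only one monotone map of a given orientation that carries $q_1$ to $p_1$. Hence $k_1$ depends only on $t_1$. ∎

### A.2 Proof of Proposition 1

We treat the setting of Thm. 4, in which Prop. 1 is the case of the empty graph. Add $\lambda W$ to $\log p^0$ and normalize, where

$$W(s)=\sum_ke^{-|k|^2}\big(a_k\cos(k\cdot s)+b_k\sin(k\cdot s)\big)$$

and $k\neq0$ ranges over integer vectors supported on a clique. Almost surely $W$ is bounded and analytic, and it preserves the Markov property.

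Let $R$ be a nonzero real polynomial whose monomials are nonconstant and supported on cliques. The variance of $R(\partial)W(s)$ is $\sum_ke^{-2|k|^2}|R(\mathrm ik)|^2$. It is positive, since $R$ restricts to a nonzero polynomial on the coordinates of some clique. So any finite subfamily of the derivatives in Assumption i of Thm. 4 is a nondegenerate Gaussian vector at each $s$.

An expression as in Eq. (4) is therefore almost surely nonzero at any fixed point where one of its coefficients is nonzero. Take the union over the countably many expressions and rational points. ∎

### A.3 Proof of Proposition 2

A vector $\xi$ is characteristic exactly when $\xi^\alpha=0$ for all $\alpha\in A$. If such a vector has $\xi_a\xi_b\neq0$, every $\alpha\in A$ involves an index outside $\{a,b\}$. Since $|\alpha|\ge2$, the class contains every diffeomorphism that acts on $(t_a,t_b)$ and fixes the other coordinates. In particular it contains the identity and the rotated-Gaussian maps on these two coordinates, which preserve $p$. If $m>n$, append zero coordinates. ∎

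### A.4 Proof of Theorem 2

**Lemma 5.** *DA maps include polynomials and are closed under concatenation, composition and local inversion. A smooth solution of an algebraic differential equation is DA. Conversely, a DA function $u$ of one variable satisfies $Q(u',\dots,u^{(r)})=0$ on some subinterval, for a nonzero integer polynomial $Q$.*

*Proof.* Polynomials and concatenation are immediate. The derivatives of $\theta\circ y$ are polynomials in the $\partial^\alpha\theta\circ y$ and the derivatives of $y$, and substitution preserves polynomial relations. If $y$ is a local diffeomorphism, the derivatives of $y^{-1}$, composed with $y$, are rational in the coordinates and the derivatives of $y$. Substitution of $y$ is then an isomorphism of power series rings.

For the second claim, we use the following fact. Let $\mathbb L$ be a field of series closed under differentiation. If the derivatives of $u$ are algebraically dependent over $\mathbb L$, they have finite transcendence degree over $\mathbb L$. Indeed, some $u^{(j)}$ is algebraic over $\mathbb L(u,\dots,u^{(j-1)})$, and differentiating minimal polynomials shows that the series algebraic over this field are closed under differentiation. Apply this fact with $\mathbb L$ generated by $z$ and the coefficients of the equation.

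Conversely, if $u$ is DA, the zero sets of the countably many functions $Q(u',\dots,u^{(r)})$ cover its domain. By Baire's theorem one of them contains an interval. ∎

*Proof of Theorem 2.* (a) The constraint $g-N(u_1,\dots,u_n)=0$ has order zero and symbol $I_m$. If $g^{-1}$ is the restriction of a DA map $E$, the constraint $E(g)-t=0$ has $\Sigma J_g=I_n$. Neither has characteristic vectors, so Thm. 1 applies.

(b) As $f$ is DA, $\mathbb K$ has finite transcendence degree at every point. If source $i$ is not free, then $\phi_i',\phi_i'',\dots$ are algebraically dependent over $\mathbb K$ at every point of some open set. By the fact in the proof of Lemma 5, $\phi_i$ is DA on an interval. Conversely, if $\phi_i$ is DA on an interval, Lemma 5 shows that the source is not free. Since $\exp$ and $\log$ are DA, $\phi_i$ is DA exactly where $p_i$ is. By Lemma 5, this proves the characterization of free sources. Sufficiency now follows from (a).

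For necessity, let $p_1$ and $p_2$ be DA on open intervals $I_1$ and $I_2$. Their distribution functions $F_1$ and $F_2$ are DA there too. Choose a closed disc in $F_1(I_1)\times F_2(I_2)$, with center $c$ and radius $\rho$. Let $\tau$ rotate each interior point $v$ about $c$ through the angle $\exp(-1/(\rho^2-|v-c|^2))$, and let it fix all other points. It is smooth and preserves area.

Let $\sigma$ act as $(F_1,F_2)^{-1}\circ\tau\circ(F_1,F_2)$ on the first two coordinates and as the identity on the others. Then $\sigma$ preserves $p$. Over the open disc it is a composition of DA maps, and elsewhere it has the Taylor series of the identity. So $(f\circ\sigma,p)$ is a DA solution. It is nontrivial, because a trivial map that equals the identity for all $(s_1,s_2)$ outside a compact set is the identity. ∎

### A.5 Proof of Proposition 3

Call a matrix *monomial* if it has one nonzero entry in each row and column. Fix $s^0$ and work in a small ball around it. For each pair $\nu$ consisting of a piece of $f$ and a piece of $g$, let $U_\nu$ be the interior of the set where these pieces agree with $f$ at $s$ and with $g$ at $h(s)$. Finitely many closed sets of this kind cover the ball, so the closures $\bar U_\nu$ cover it as well. After shrinking the ball, we may keep only those $\nu$ with $s^0\in\bar U_\nu$.

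By the Lipschitz bounds on the inverses, the two pieces have Jacobians of rank $n$ at $s^0$ and $h(s^0)$. Inverting $n$ suitable output coordinates of the piece of $g$ gives a smooth map $h^\nu$ that equals $h$ on $\bar U_\nu$ near $s^0$. Its Jacobian $A_\nu$ at $s^0$ is invertible. On $U_\nu$ all sources are free, by the argument for Thm. 2(b). Step 1 of Appx. A.1 therefore shows that $J_h$ is monomial there. After shrinking again, $J_{h^\nu}$ has the support of the monomial matrix $A_\nu$ throughout $\bar U_\nu$. All $\det A_\nu$ have the same sign, since $h$ is a homeomorphism.

Suppose that $A_\nu$ and $A_{\nu'}$ have different supports. Then $A=A_\nu^{-1}A_{\nu'}$ is monomial and nondiagonal, with positive determinant. A cycle of length $c$ in its permutation contributes at least $c-1$ to the rank of $A-I$. Rank one would force a single transposition whose two entries have product $1$, with all remaining nonzero entries equal to $1$. That gives $\det A=-1$. Hence $A_\nu-A_{\nu'}$ has rank at least two. Near $s^0$, the set $\bar U_\nu\cap\bar U_{\nu'}\subseteq\{h^\nu=h^{\nu'}\}$ thus lies in a closed submanifold of codimension two.

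Removing finitely many such submanifolds leaves a connected dense subset of the ball. On it, the sets $\bar U_\nu$, grouped by support, form a partition into relatively closed sets. So only one support occurs. Since $J_h=J_{h^\nu}$ almost everywhere on $\bar U_\nu$, the Lipschitz map $h$ is component-wise near $s^0$, up to a permutation. The permutation is locally constant and hence constant. ∎

### A.6 Proof of Corollary 1

Let $\xi_a\xi_b\neq0$ with $a\ne b$, and let $\Sigma J_gw=0$. By Thm. 1, it suffices to show that $w=0$.

Under Condition i, each identity $\partial_a\partial_bg_k=0$ gives $\xi_a\xi_b(J_gw)_k=0$. These rows have rank $n$, so $w=0$. Condition ii is the case in which all rows qualify.

Under Condition iii, for each $c\ne a$, the identities $\partial_ag\cdot\partial_cg=0$ and $|\partial_ag|^2=|\partial_cg|^2$ give

$$\xi_aw_c+\xi_cw_a=0,\qquad \xi_aw_a-\xi_cw_c=0.$$

As $\xi_a^2+\xi_c^2>0$, we get $w_a=w_c=0$. ∎

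### A.7 Proof of Theorem 3

Put $L_i=|\partial_if|$ and $H_a=|\partial_ag|\circ h$. By Assumption ii, the matrix $O_{ia}=L_iT_{ia}/H_a$ is orthogonal. The map $g$ satisfies the constraint

$$\partial_ag\cdot\partial_bg=0\quad(a\neq b),\qquad\prod_a|\partial_ag|^2=\prod_au_a(t_a).$$

With $\eta_a=\xi_a/H_a$ and $v_a=H_aw_a$, the equation $\Sigma J_gw=0$ becomes

$$\eta_av_b+\eta_bv_a=0\quad(a\neq b),\qquad\sum_a\eta_av_a=0 .$$

The first equations force $v$ to vanish outside the support of $\eta$. On the support they give $v_a/\eta_a=-v_b/\eta_b$, so $v=0$ if the support has three or more elements. If the support is $\{a,b\}$ and $v\neq0$, the last equation gives $\eta_a^2=\eta_b^2$.

By the last statement of Thm. 1, the row of $O$ belonging to a free source is $\pm e_a$ or $(\pm e_a\pm e_b)/\sqrt2$ at every point. By continuity it is constant. At most one row remains, and orthogonality determines it up to sign. So $O$ is constant.

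Suppose that $O_{ia}O_{ib}\neq0$ for a free source $i$ and $a\neq b$. Take a regular point and $\zeta=e_i$, and put

$$V_c=X_c/H_c=\sum_lO_{lc}L_l^{-1}\partial_l .$$

The coefficients of $V_c$ are DA functions of the derivatives of $f$, so $\bar\delta$ annihilates them by Lemma 3. For $j\neq c$ we have $V_ch_j=0$, and therefore $V_c\bar\delta h_j=0$. Both $V_a$ and $V_b$ are transversal, and every $j$ differs from $a$ or from $b$. Thus $\bar\delta h=0$, and Lemma 4(b) contradicts Eq. (12). So the row of each free source has a single nonzero entry. Step 2 of Appx. A.1 completes the proof. ∎

### A.8 Proof of Theorem 4

Let $s^0$ be regular for the family in Assumption i, and such that a constraint as in the definition of separation holds near $h(s^0)$. These points are dense. For a clique $C$ of $G$, let $S_C$ be the union of the supports of the rows $T_{i,:}(s^0)$, $i\in C$. We claim that $S_C$ is a clique of $\hat G$.

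Choose $\zeta$ supported in $C$ such that $\zeta T(s^0)$ has support $S_C$. If $S_C$ contains a nonadjacent pair, Lemma 4 gives $\bar\delta\phi=0$. Pick $l$ with $\zeta_l\neq0$. Then $P\partial_l\delta\phi=0$ for a transversal $P$. Write $P\partial_l=\sum_{\alpha\neq0}c_\alpha\partial^\alpha$. The derivatives $\partial^\alpha\phi$ not supported on a clique are zero, and the others have linearly independent differentials by Eq. (9). So $c_\alpha=0$ whenever $\alpha$ is supported in $C$. This contradicts the transversality of $P\partial_l$ and proves the claim.

The remaining counting argument follows Zheng et al. (2022) and Zhang et al. (2024). Since $\det T(s^0)\neq0$, there is a permutation $\pi$ with $T_{i\pi(i)}(s^0)\neq0$ for all $i$. By the claim, $\pi$ maps edges to edges. By Assumption iii it is an isomorphism.

Suppose that $T_{i\pi(j)}(s^0)\neq0$, and let $l$ lie in the closed neighborhood of $i$. Both $\pi(j)$ and $\pi(l)$ belong to $S_{\{i,l\}}$, so $l$ lies in the closed neighborhood of $j$. Under the final hypothesis this forces $j=i$. Then $T$ is monomial on a dense set, hence everywhere, and its support is constant. ∎

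### A.9 Proof of Theorem 5

Let $\Lambda=2nB$ and $\gamma=\varepsilon\Lambda^{-C_0}$. We choose $C_0$ large, and then $C_1$, $C_2$ and $C_3$ in turn. In Steps 1 to 3, $C$ denotes constants that depend only on $\beta$ and may change from line to line.

The exponent in Eq. (7) is at most $CM^{-3}$ in absolute value, and its first three derivatives are bounded by $C$. So $1/2\le p/p^0\le2$, and the same holds for all marginals. The Poincaré inequality tensorizes, so $p$ and its marginals have Poincaré constant at most $4B$. For $f,g\in\mathcal G$, the derivatives of orders one to four of $h$ and $h^{-1}$ are bounded by $\Lambda^C$. Let $\tilde p=h_*p$, and note that $\|f_*p-g_*q\|_1=\|\tilde p-q\|_1$.

**Step 1: mixing creates a mixed derivative.** We test independence through mixed derivatives of the log-density, as in Lin (1997). Fix $f,g,i$ and $a\neq b$, and let $A=\{s:|T_{ia}T_{ib}|\ge\gamma\}$. We have

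$$R(s):=(\partial_a\partial_b\log\tilde p)(h(s))=\sum_l\Big(\phi_l''\,T_{la}T_{lb}+\phi_l'\,\frac{\partial^2s_l}{\partial t_a\partial t_b}\Big)+R_0(s),$$

where $R_0$ does not depend on the signs.

Suppose that $p^0(A)\ge\gamma/2$. Put $A_k=A\cap\{k\le Ms_i<k+1\}$ and $w_k=p^0(A_k)\le B/M$. Some residue class $I$ modulo $3$ has $w:=\sum_{k\in I}w_k\ge\gamma/6$. Condition on all signs except the $\epsilon_{ik}$ with $k\in I$. For $k\in I$, the restriction of $R$ to $A_k$ now depends only on $\epsilon_{ik}$. Flipping this sign changes $R$ at each point of $A_k$ by at least

$$2\lambda\big(\gamma/M-\Lambda^C/M^2\big)\ge\lambda\gamma/M=:2\eta .$$

So the variables $Z_k=p^0(A_k\cap\{|R|\ge\eta\})$, $k\in I$, are independent, lie in $[0,w_k]$, and have means at least $w_k/2$. Hoeffding's inequality gives

$$\Pr\Big(\sum_{k\in I}Z_k\le w/4\Big)\le\exp\Big(-\frac{w^2}{8\sum_{k\in I}w_k^2}\Big)\le\exp\Big(-\frac{\gamma M}{48B}\Big).$$

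There are at most $4^dn^3$ choices of $(f,g,i,a,b)$. By Assumption iii, with probability at least $1-2^{-d}$ all of them satisfy

$$p(A)\ge\gamma\quad\Longrightarrow\quad p(|R|\ge\eta)\ge\gamma/48. \tag{13}$$

We work on this event from now on.

**Step 2: a mixed derivative prevents a good fit.** Suppose that $p(A)\ge\gamma$. Since $\mathbb E|s|^2\le\Lambda$, Eq. (13) shows that

$$S=h\big(\{|R|\ge\eta,\ |s|^2\le96\Lambda/\gamma\}\big)$$

has $\tilde p(S)\ge\gamma/96$. Within distance $1$ of $S$, the derivatives of $\log\tilde p$ of orders one to three are bounded by $L=\Lambda^C/\gamma$.

Let $\tau=\eta/(4L)$. For $t\in S$, consider the square with corners $t+\{0,\tau e_a,\tau e_b,\tau e_a+\tau e_b\}$. The alternating sum of $\log\tilde p$ over its corners has absolute value at least $\tau^2\eta/2$. For a product density $q$ that is positive at the corners, the alternating sum of $\log q$ is zero. So some corner lies in

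$$E=\{|\log(q/\tilde p)|\ge\kappa\},\qquad\kappa=\tau^2\eta/8,$$

where $E$ includes the zeros of $q$. The value of $\tilde p$ at each corner is at least $\tilde p(t)/2$. Hence $\tilde p(S)\le8\tilde p(E)$. On $E$ we have $|q-\tilde p|\ge\kappa\tilde p/2$, and so

$$\|q-\tilde p\|_1\ge\kappa\gamma/1536>(\lambda/M)^{C_2}.$$

The assumed fit therefore implies $p(A)<\gamma$ for all $i$ and $a\neq b$.

**Step 3: one permutation works globally.** Let $U$ be the complement of the union of these sets $A$, so that $p(U)\ge1-n^3\gamma$. Since $TJ_h=I$, every row of $T$ has an entry of size at least $c=\Lambda^{-C}$. On $U$, its other entries are smaller than $\gamma/c\le c/4$.

Let $\chi$ be smooth, equal to $0$ on $[-c/4,c/4]$ and to $1$ outside $(-c/2,c/2)$, with $|\chi'|\le8/c$. The gradient of $v_{ia}=\chi(T_{ia})$ vanishes on $U$ and is at most $\Lambda^C$ elsewhere. The Poincaré inequality gives

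$$p(v_{ia}=1)\,p(v_{ia}=0)\le\operatorname{Var}(v_{ia})\le\Lambda^C\gamma .$$

For each $i$, choose $\pi(i)$ with $p(v_{i\pi(i)}=1)\ge1/(2n)$. Outside a set of probability $\Lambda^C\gamma$, the point $s$ lies in $U$ and the large entry of row $i$ is in position $\pi(i)$. At such points, the identity $\sum_aT_{ia}\partial_lh_a=0$ gives $|\partial_lh_{\pi(i)}|\le\Lambda^C\gamma$ for $l\neq i$. The Poincaré inequality in the variables other than $s_i$ now yields

$$\mathbb E\operatorname{Var}(t_{\pi(i)}\mid s_i)\le4B\,\mathbb E\sum_{l\neq i}(\partial_lh_{\pi(i)})^2\le\Lambda^C\gamma .$$

Integration by parts gives $\mathbb E[(t_a-\mathbb Et_a)\,\partial_a\log\tilde p]=-1$. As $\mathbb E(\partial_a\log\tilde p)^2\le\Lambda^C$, we get $\operatorname{Var}(t_a)\ge\Lambda^{-C}$. This proves Eq. (8) for large $C_0$. Two independent variables cannot each explain more than half of the variance of $t_a$, so $\pi$ is a permutation.

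**Step 4: estimation.** Each $p_i$ satisfies $\int z^2p_i\le2B$ and $\int|p_i'|\le\Lambda^C$. By truncating, averaging over a grid and rounding the cell masses, all such densities are approximated within $\vartheta$ in $L^1$ by a fixed set of histograms of log-cardinality at most $(\Lambda/\vartheta)^C$. Take as candidates all $g_*q$, with $g\in\mathcal G$ and $q$ a product of these histograms. Their number $K$ satisfies $\log K\le d+n(\Lambda/\vartheta)^C$, and one of them is within $n\vartheta$ of $f_*p$.

The minimum distance estimate over $K$ candidates has $L^1$ error at most three times the best error plus $4\Delta$. Here $\Delta$ is the largest deviation of the empirical measure on the at most $K^2$ sets where one candidate exceeds another (Devroye and Lugosi, 2001, Ch. 6). With $N$ samples, Hoeffding's inequality gives $\Delta^2\le(\log(2K^2)+d)/(2N)$ with probability at least $1-e^{-d}$. Taking $\vartheta=(\lambda/M)^{C_2}/(6n)$ and $N\ge(M/\lambda)^{C_3}$ makes the error at most $(\lambda/M)^{C_2}$. ∎
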